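\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PIS}{P_{\mathrm{IS}}}
\newcommand{\CAMS}{\texttt{CAMS}}
\newcommand{\Revolve}{\texttt{Revolve}}

\title{A Binomial Solution of the Checkpointing Problem\\ for Adjoint Multistage Time-Stepping Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimal number of recomputations needed to reverse $m$ steps of an $\ell$-stage time integrator when $s$ vectors, solutions or stages, can be stored. We use the cost model of Zhang and Constantinescu: $m$ is known, whole steps are recomputed at unit cost, all vectors have the same size, and copies are free. For general schemes, and for stiffly accurate schemes with $\ell\ge2$, the minimum is given by an explicit formula that extends the binomial formula of Griewank and Walther. The lower bound holds for all schedules in the model, with no recursive structure assumed. A matching schedule can be generated in $O(m+s)$ arithmetic operations, and it also minimizes the largest number of times a step is repeated. The dynamic program \CAMS{}, which was proposed as the optimal solution, does not attain the minimum in general: for fixed $s>2\ell$, its excess is unbounded in $m$.
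\end{abstract}

\noindent\textbf{Keywords:} checkpointing, adjoint method, multistage schemes, binomial schedules, lower bounds.

\section{Introduction}

Gradients of functionals of time-dependent simulations are usually computed by the adjoint method, whose cost is essentially independent of the number of parameters. The method visits the time steps in reverse order and needs data from the forward run at each of them. When these data do not fit in memory, some are stored as checkpoints and the others are recomputed.

Suppose that a system $\dot u=f(u)$ is integrated by
\[
u_i=\Phi(u_{i-1}),\qquad i=1,\dots,m.
\]
The gradient of a functional $\psi(u_m)$ with respect to $u_0$ is the vector $\lambda_0$ defined by
\begin{equation}\label{eq:adj}
\lambda_m=\nabla\psi(u_m),\qquad \lambda_{i-1}=\Phi'(u_{i-1})^T\lambda_i,\qquad i=m,\dots,1.
\end{equation}
If $\Phi$ is an $\ell$-stage scheme, such as a Runge--Kutta method, then step $i$ of \eqref{eq:adj} uses the $\ell$ stage vectors of forward step $i$. Storing these stages takes $\ell$ times as much room as storing a solution, but it allows the step to be reversed without being repeated.

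For checkpoints that hold solutions only, Griewank \cite{G92} and Griewank and Walther \cite{GW} found the optimal schedules and a binomial formula for their cost. Their algorithm \Revolve{} has been extended to an unknown number of steps \cite{SW} and to two levels of storage \cite{AHHR}, among other settings.

When both kinds of data may be stored, the solutions known to us are dynamic programs. Gruslys et al.\ \cite{GMDLG} gave one for recurrent networks, together with analytic upper bounds. Zhang and Constantinescu \cite{ZC} posed the problem for multistage schemes and proposed \CAMS{}. Their main results \cite[Theorems 4.2 and 4.5]{ZC} identify the minimal cost with the solution of recurrences whose direct evaluation takes order $m^2s$ operations. Maddison \cite{M} gave a version of \CAMS{} for two kinds of data of equal size, which is the general case with $\ell=1$. In it, the room taken by a restart checkpoint can be reused for adjoint data once the checkpoint has been read for the last time. We adopt this early release. Dynamic programs of this kind optimize over recursively structured schedules, and Beaumont et al.\ \cite{BEHJS} showed that such a restriction can lose optimality on heterogeneous chains.

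This paper solves the problem of \cite{ZC}, in the cost model of that paper, for general schemes and for stiffly accurate schemes with at least two stages. It makes four contributions.
\begin{enumerate}
\item We prove that the minimal number of recomputations over all schedules is
\[
tm-\binom{s+t}{t-1}-K .
\]
Here $t\ge0$ is the least integer with $m\le\sum_{0\le q\le s/\ell}\binom{s-q\ell+t}{t}$, and $K$ is the explicit count of Definition \ref{def:K} (Theorem \ref{thm:main}).
\item We show that every schedule recomputes some step at least $t$ times, and that one schedule attains both minima (Theorem \ref{thm:main}).
\item We show that \CAMS{} is not optimal in general, and we bound its excess from below (Proposition \ref{prop:cams}). For example, $300$ steps of a two-stage scheme with $s=30$ need $343$ recomputations, whereas \cite{ZC} reports $358$ for general schemes and $357$ for stiffly accurate ones.
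\item We generate the optimal schedule in $O(m+s)$ arithmetic operations (Proposition \ref{prop:time}).
\end{enumerate}

\section{Checkpointing problems for the discrete adjoint}

\subsection{Schedules and the number of recomputations}

Step $i$ reads $u_{i-1}$ and produces a set $S_i$ of $\ell$ stage vectors and the solution $u_i$. We put $V_i=S_i\cup\{u_i\}$ and $V_0=\{u_0\}$, and we say that the vectors in $V_i$ have \emph{index} $i$. As in \cite{ZC}, there are two cases:
\begin{itemize}
\item for a \emph{stiffly accurate} scheme, $u_i$ is the last stage, so $u_i\in S_i$; we set $\sigma=1$;
\item for a \emph{general} scheme, $u_i\notin S_i$; we set $\sigma=0$.
\end{itemize}
No other relation between the vectors is used. In particular, as in \cite{ZC}, an explicit first stage counts as a vector separate from $u_{i-1}$.

A \emph{unit} of checkpoint storage holds one vector. The integrator has a workspace for one step, which is not counted and is overwritten whenever a step is executed. Copying and discarding vectors cost nothing. The following definition allows any use of the storage under these rules.

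\begin{definition}\label{def:schedule}
A \emph{schedule} for $m$ steps is a sequence of \emph{advances} $n=1,\dots,T$. Advance $n$ executes a step $i_n\in\{1,\dots,m\}$ while a set $C_n$ of vectors is held in storage. The vectors available afterward are $D_n=C_n\cup V_{i_n}$, and $D_0=\{u_0\}$. We require that
\begin{enumerate}
\item[(S1)] $C_n\cup\{u_{i_n-1}\}\subseteq D_{n-1}$ for every $n$;
\item[(S2)] there are times $\tau_m\le\dots\le\tau_1$ with $S_i\subseteq D_{\tau_i}$. Step $i$ is reversed at time $\tau_i$.
\end{enumerate}
The schedule \emph{uses $s$ units} if $|C_n|\le s$ for all $n$. Each execution of a step after its first is a \emph{recomputation}, so there are $T-m$ recomputations in all.
\end{definition}

Schedules for the steps $k+1,\dots,m$ are defined in the same way, with $u_k$ in place of $u_0$.

\subsection{Checkpointing solutions only}

We recall the classical result for comparison.

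\begin{proposition}[Griewank and Walther \cite{GW}]\label{prop:GW}
If only solutions are stored, the minimal number of recomputations for $m$ steps and $s\ge1$ units is
\[
p(m,s)=tm-\binom{s+t}{t-1},\qquad\text{where }\ \binom{s+t-1}{t-1}<m\le\binom{s+t}{t}.
\]
\end{proposition}

Here and below, a binomial coefficient with a negative lower entry is zero.

\subsection{Checkpointing solutions and stages}

Our subject is Problem 3 of \cite{ZC}.

\begin{problem}\label{prob}
For $m,s\ge1$, find the minimal number $R(m,s)$ of recomputations among all schedules for $m$ steps that use $s$ units, and find a schedule that attains it.
\end{problem}

We put $w=\ell-\sigma$ and assume throughout that $w\ge1$. This leaves out only the one-stage stiffly accurate schemes. For those, a solution is a complete set of stages, and \cite[Proposition 3.1]{ZC} already gives a formula.

For integers $j,r$, let $\beta(j,r)=\binom{j+r}{r}$ if $j,r\ge0$, and let $\beta(j,r)=0$ otherwise. Pascal's rule reads
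\begin{equation}\label{eq:pascal}
\beta(j,r)-\beta(j,r-1)-\beta(j-1,r)=
\begin{cases}1,&j=r=0,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Define
\[
N_t(s)=\sum_{q\ge0}\beta(s-q\ell,t).
\]
For $s,t\ge0$ we have $N_{-1}(s)=0$, $N_0(s)=\lfloor s/\ell\rfloor+1$ and $N_t(0)=1$. By \eqref{eq:pascal},
\begin{equation}\label{eq:N}
N_t(s)=N_{t-1}(s)+N_t(s-1)=\sum_{j=0}^sN_{t-1}(j)\qquad(t\ge1).
\end{equation}
In particular, $N_t(s)$ increases strictly with $t$ when $s\ge1$.

\begin{definition}\label{def:K}
Let $\W_t(s)$ be the multiset that contains $\beta(s-q\ell,t-1)$ copies of the number $qw$ for each $q\ge1$. For $m,s\ge1$, the \emph{repetition number} is the integer $t\ge0$ with
\[
N_{t-1}(s)<m\le N_t(s).
\]
For this $t$, let $K(m,s)$ be the largest number of elements of $\W_t(s)$ whose sum is at most $N_t(s)-m$.
\end{definition}

One finds $K(m,s)$ by taking the smallest elements first. This requires one pass over $q=1,\dots,\lfloor s/\ell\rfloor$.

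\section{A binomial checkpointing scheme for multistage methods}\label{sec:upper}

We first construct schedules that recompute each step at most once. We then combine them by the binomial recursion of \cite{G92,GW}.

\subsection{Schedules with at most one recomputation per step}

If $1\le m\le N_0(s)$, the stages of the first $m-1$ steps fit in $s$ units, and no step is recomputed. We call this the \emph{direct schedule}.

For a longer example, take $m=10$, $s=6$ and a general two-stage scheme.
\begin{enumerate}
\item Execute steps $1,\dots,10$, storing $u_0$, $u_4$, $S_8$ and $S_9$. Reverse steps $10,9,8$.
\item Restore and release $u_4$. Execute steps $5,6,7$, storing $S_5$ and $S_6$. Reverse these steps.
\item Restore and release $u_0$. Execute steps $1,\dots,4$, storing $S_1,S_2,S_3$. Reverse these steps.
\end{enumerate}
This takes $7$ recomputations, whereas the \CAMS{} schedule for the same instance takes $8$ \cite[Figure 6(c)]{ZC}. The third phase needs all six units, including the one that held $u_0$. The next lemma generalizes the example.

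\begin{lemma}\label{lem:one}
Let $s\ge1$, let $K$ be an integer with $0\le K\le s/\ell$, and suppose that
\[
K+1\le m\le N_1(s)-wK(K+1)/2 .
\]
Then there is a schedule for $m$ steps that uses $s$ units, recomputes $m-1-K$ steps once each, and recomputes no other step.
\end{lemma}

\begin{proof}
Divide the steps, from left to right, into
\[
E_s,\ E_{s-1},\ \dots,\ E_{K\ell+1},\quad z_K,\ E'_K,\ \dots,\ z_1,\ E'_1,\quad z_0 .
\]
Each $z_q$ is a single step. The $E_j$ and $E'_q$ are possibly empty segments with $|E_j|\le N_0(j)$ and $|E'_q|\le\sigma q$. We have
\begin{equation}\label{eq:sum}
\sum_{j=0}^{K\ell}N_0(j)=\ell K(K+1)/2+K+1 .
\end{equation}
By \eqref{eq:N} and \eqref{eq:sum}, the total length can be any integer from $K+1$ to
\[
K+1+\sigma K(K+1)/2+\sum_{j=K\ell+1}^sN_0(j)=N_1(s)-wK(K+1)/2 .
\]

In the forward sweep, store the solution at the start of each nonempty $E_j$, and store the stages of $z_K,\dots,z_1$. This takes at most $(s-K\ell)+K\ell$ units. Then reverse the pieces from right to left.

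No $z_q$ needs a recomputation, and its stages are released once it is reversed. A nonempty $E'_q$ occurs only if $\sigma=1$, and it then starts from the stored last stage of $z_q$. When it is reached, at least $(q-1)\ell$ units are free. Since $N_0((q-1)\ell)=q$, the direct schedule reverses it. For a nonempty $E_j$, restore and release its initial solution. At most $s-j$ units remain occupied, so the direct schedule again applies. The recomputed steps are exactly those in the segments.
\end{proof}

\subsection{Schedules with an arbitrary repetition number}

For a multiset $\A$, write $|\A|$ for its number of elements and $\|\A\|$ for their sum. Put $L_t(s)=N_t(s)-N_{t-1}(s)$. For $t\ge2$ and $s\ge1$, equations \eqref{eq:pascal} and \eqref{eq:N} give
\begin{equation}\label{eq:split}
\W_t(s)=\W_{t-1}(s)\uplus\W_t(s-1),\qquad L_t(s)=L_{t-1}(s)+L_t(s-1).
\end{equation}
Moreover,
\begin{equation}\label{eq:WL}
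\|\W_t(s)\|\le L_t(s)\qquad(t\ge1,\ s\ge0).
\end{equation}
For $s=0$, both sides vanish. For $t=1$, we have $\W_1(s)=\{w,2w,\dots,\lfloor s/\ell\rfloor w\}$, and \eqref{eq:WL} follows from \eqref{eq:sum} with $K=\lfloor s/\ell\rfloor$. The other cases follow by induction from \eqref{eq:split}.

\begin{proposition}\label{prop:upper}
Let $t\ge1$, $s\ge0$ and $\A\subseteq\W_t(s)$. Let $d$ be an integer with $\|\A\|\le d\le L_t(s)$. Then $m=N_t(s)-d$ steps can be reversed using $s$ units and
\[
tm-\beta(s+1,t-1)-|\A|
\]
recomputations, with no step recomputed more than $t$ times.
\end{proposition}

\begin{proof}
Note that $m\ge N_{t-1}(s)\ge1$. We use induction on $s+t$. If $s=0$, then $m=1$, the multiset $\A$ is empty, and the stated cost is $0$. If $t=1$, apply Lemma \ref{lem:one} with $K=|\A|$. Its hypotheses hold because $wK(K+1)/2\le\|\A\|\le d$ and $m\ge N_0(s)\ge K+1$.

Now let $t\ge2$ and $s\ge1$. By \eqref{eq:split}, write $\A=\A_1\uplus\A_2$ with $\A_1\subseteq\W_{t-1}(s)$ and $\A_2\subseteq\W_t(s-1)$. Put
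\begin{equation}\label{eq:d}
d_1=\min\{L_{t-1}(s),\,d-\|\A_2\|\},\qquad d_2=d-d_1,\qquad k=N_{t-1}(s)-d_1 .
\end{equation}
By \eqref{eq:split} and \eqref{eq:WL},
\[
\|\A_1\|\le d_1\le L_{t-1}(s),\qquad \|\A_2\|\le d_2\le L_t(s-1).
\]
Also, $m-k=N_t(s-1)-d_2$. Thus the induction hypothesis applies to $k$ steps and to $m-k$ steps, and both numbers are positive.

Store $u_0$ and execute the first $k$ steps. Reverse the last $m-k$ steps with the remaining $s-1$ units, using $(t,\A_2,d_2)$. Then restore and release $u_0$, and reverse the first $k$ steps with all $s$ units, using $(t-1,\A_1,d_1)$. No step is recomputed more than $t$ times. The number of recomputations is
\[
k+\bigl[(t-1)k-\beta(s+1,t-2)-|\A_1|\bigr]+\bigl[t(m-k)-\beta(s,t-1)-|\A_2|\bigr],
\]
which equals the stated value by \eqref{eq:pascal}.
\end{proof}

\section{Optimality among all checkpointing schedules}

Definition \ref{def:schedule} allows a schedule to interleave partial sweeps, to store single stages, and to discard a checkpoint before the steps that follow it have been reversed. We first decompose any such schedule into shorter ones. We then use the decomposition to prove a lower bound that matches Proposition \ref{prop:upper}.

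\subsection{Decomposition of an arbitrary schedule}

Call a schedule \emph{anchored with $s$ units} if $|C_n\setminus\{u_0\}|\le s$ for all $n$, so that its initial solution is stored free of charge. This situation arises for stiffly accurate schemes, whose stored stages contain a solution.

\begin{lemma}\label{lem:dec}
Let $\Sigma$ be a schedule for $m$ steps.
\begin{enumerate}
\item[(i)] If $m\ge2$ and $\Sigma$ uses $s$ units, then at least one of the following holds.
\begin{enumerate}
\item[(a)] We have $s\ge\ell$, and there is a schedule $\Sigma_2$ for steps $2,\dots,m$. It uses $s-\ell$ units if $\sigma=0$, and it is anchored with $s-\ell$ units if $\sigma=1$.
\item[(b)] We have $s\ge1$, and for some $1\le k<m$ there are a schedule $\Sigma_1$ for steps $1,\dots,k$ using $s$ units and a schedule $\Sigma_2$ for steps $k+1,\dots,m$ using $s-1$ units.
\end{enumerate}
\item[(ii)] If $\Sigma$ is anchored with $s$ units, then for some $0\le k<m$ there are a schedule $\Sigma_1$ for steps $1,\dots,k$ that is anchored with $s$ units (absent if $k=0$) and a schedule $\Sigma_2$ for steps $k+1,\dots,m$ using $s$ units.
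\end{enumerate}
In every case, $\Sigma_1$ executes each of its steps strictly less often than $\Sigma$ does, and $\Sigma_2$ executes each of its steps at most as often as $\Sigma$ does.
\end{lemma}

\begin{proof}
Let $x\in D_b$ have index $i\ge1$. Its \emph{producer at time $b$} is the last of the advances $1,\dots,b$ that executes step $i$. The producer of $u_0$ is $0$. If $x\in D_n\setminus V_{i_n}$, then $x\in C_n\subseteq D_{n-1}$. Consequently,
\begin{equation}\label{eq:held}
\text{if $x\in D_b$ has producer $a$ at time $b$, then $x\in C_n$ for all $a<n\le b$.}
\end{equation}

Let the \emph{parent} $\pi(n)$ of advance $n$ be the producer of $u_{i_n-1}$ at time $n-1$. Let $a_i$ be the producer of the vectors of $S_i$ at time $\tau_i$. The \emph{lineage}
\[
\Gamma_i=\{a_i,\pi(a_i),\dots,\pi^{i-1}(a_i)\}
\]
contains one execution of each of the steps $1,\dots,i$. Let $o_i$ be its execution of step $1$. Since each advance has only one parent, $\Gamma_i$ and $\Gamma_j$ are disjoint whenever $o_i\ne o_j$.

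\emph{Construction of $\Sigma_2$.} Suppose that $0\le k<m$ and $o_{k+1}=\dots=o_m$. Put $X=\bigcup_{i>k}\Gamma_i$. The first element of $X$ is $o_m$, and every other element has its parent in $X$. For $n\in X$, let $\tilde C_n$ consist of the vectors of $C_n$ whose producer at time $n-1$ lies in $X$. Thus $u_0\notin\tilde C_n$ and $\tilde C_{o_m}=\emptyset$. Put $\tilde D_n=\tilde C_n\cup V_{i_n}$.

Suppose that $x\in D_b$ has producer $a\in X$ at time $b$, and let $n$ be the last element of $X$ with $n\le b$. If $a=n$, then $x\in V_{i_n}$. If $a<n$, then $x\in\tilde C_n$ by \eqref{eq:held}. In both cases $x\in\tilde D_n$. Apply this observation with $b=n'-1$ for $n'\in X\setminus\{o_m\}$, and with $b=\tau_i$ for $i>k$. It shows that the sequence $(i_n,\tilde C_n)_{n\in X}$ satisfies (S1), and satisfies (S2) for all $i>k$.

Let $\rho$ act on sets of vectors by replacing each $u_j$ with $j\le k$ by $u_k$ and deleting all other vectors of index at most $k$. Then $|\rho(C)|\le|C|$ and $\rho(D_0)=\{u_k\}$. An advance with $i_n\le k$ adds nothing to the $\rho$-image of the available set, since $\rho(V_{i_n})=\{u_k\}$ and its input already maps to $u_k$. We may therefore drop these advances. Thus
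\[
\Sigma_2=\bigl(i_n,\rho(\tilde C_n)\bigr)_{n\in X,\ i_n>k}
\]
is a schedule for steps $k+1,\dots,m$. It executes no step more often than $\Sigma$, and
\begin{equation}\label{eq:mem}
|\rho(\tilde C_n)|\le|\tilde C_n|\le|C_n\setminus\{u_0\}|.
\end{equation}

\emph{Case 1: all the $o_i$ are equal.} For (ii), take $k=0$ and use \eqref{eq:mem}. For (i), take $k=1$. Every advance $n$ of $\Sigma_2$ satisfies $a_1=o_m<n\le\tau_1$, so $S_1\subseteq C_n$ by \eqref{eq:held}. There is such an advance because $m\ge2$, so $s\ge\ell$. Furthermore,
\[
\rho(\tilde C_n)\subseteq(C_n\setminus S_1)\cup(S_1\cap\{u_1\}),
\]
which gives (a).

\emph{Case 2: the $o_i$ are not all equal.} Let $k$ be the largest index with $o_k\ne o_m$, and construct $\Sigma_2$ for this $k$. Then $\Gamma_k\cap X=\emptyset$. The storage bound for $\Sigma_2$ in (ii) follows from \eqref{eq:mem}.

For (i), we show that $\tilde C_n\ne C_n$ for every $n\in X$. We have $n\le\tau_k$ and $n\notin\Gamma_k$. If $n>a_k$, then by \eqref{eq:held} the set $C_n$ contains $S_k$, whose producer $a_k$ is not in $X$. If $n<a_k$, there is a $y\in\Gamma_k$ with $\pi(y)<n<y$. Then $C_n$ contains $u_{i_y-1}$, whose producer $\pi(y)\in\Gamma_k\cup\{0\}$ is not in $X$. Hence $s\ge1$, and $\Sigma_2$ uses $s-1$ units.

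It remains to construct $\Sigma_1$ in Case 2. Put $b=\max_{i\ge k}a_i$, so that $b\le\tau_k$ and $i_b\ge k$. The advances $1,\dots,b$ include the disjoint lineages $\Gamma_k$ and $\Gamma_m$. They therefore execute each of the steps $1,\dots,k$ at least twice.

Write $C^{<j}$ for the vectors of $C$ with index less than $j$. Replace the first $b$ advances by a single sweep over the steps $j=1,\dots,k$, holding $C_b^{<j}$ during step $j$. This sweep satisfies (S1). It ends with $S_k$ and $C_b^{<k}=D_b^{<k}$ available, so step $k$ can be reversed. Continue with the advances $n>b$ that have $i_n<k$, holding $C_n^{<k}$.

An omitted advance $n>b$ satisfies $D_n^{<k}=C_n^{<k}\subseteq D_{n-1}^{<k}$. Hence (S1) still holds. So does (S2), because $\tau_i\ge b$ for $i<k$. Every stored set is contained in a stored set of $\Sigma$, which gives the storage bound in both (i) and (ii). Each of the steps $1,\dots,k$ has lost at least one execution.
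\end{proof}

\subsection{The minimal number of recomputations}

We bound the cost from below by affine functions of $m$, following the Lagrange multiplier method for resource allocation \cite{E}. Integer slopes do not suffice here, so we use slopes $t+\mu$ with $0\le\mu\le1$.

Fix such a $\mu$, and put $e_q=\max\{0,1-qw\mu\}$ for $q\ge1$. Fix also numbers $\epsilon_q$ with
\begin{equation}\label{eq:eps}
0\le\epsilon_q\le\min\{\mu+e_q,\ qw-1\}.
\end{equation}
The main theorem uses only $\epsilon_q=0$. Other values are needed for the analysis of \CAMS{}. For $s\ge0$ and every integer $t$, define
\begin{align}
G(s,t)&=\beta(s+1,t-1)+\mu N_t(s)+\sum_{q\ge1}\bigl[e_q\,\beta(s-q\ell,t-1)-\epsilon_q\,\beta(s-q\ell,t-2)\bigr],\label{eq:G}\\
H(s,t)&=\sum_{r\le t}G(s,r).\nonumber
\end{align}
Both functions vanish for $t<0$.

\begin{lemma}\label{lem:G}
For every integer $t$, the following hold:
\begin{enumerate}
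\item[(G1)] $H(s,t)\ge G(s,t)\ge\max\{0,t+\mu\}$ for $s\ge0$;
\item[(G2)] $G(s,t)\ge H(s-1,t)$ for $s\ge1$;
\item[(G3)] $G(s,t)\ge G(s,t-1)+G(s-1,t)$ for $s\ge1$, provided that all $\epsilon_q=0$;
\item[(G4)] $G(s,t)\ge t+\mu+G(s-\ell,t)+\sigma H(s-\ell,t-1)$ for $s\ge\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:pascal}, for $s\ge1$ we have
\begin{equation}\label{eq:defect}
G(s,t)-G(s,t-1)-G(s-1,t)=\delta(s,t),
\end{equation}
where
\[
\delta(q\ell,0)=\mu,\qquad\delta(q\ell,1)=e_q,\qquad\delta(q\ell,2)=-\epsilon_q\qquad(q\ge1),
\]
and $\delta$ vanishes elsewhere. This gives (G3). Summing \eqref{eq:defect} over the second argument gives
\[
G(s,t)-H(s-1,t)=\sum_{r\le t}\delta(s,r)\ge0
\]
by \eqref{eq:eps}, which is (G2). Since $G(0,t)=\max\{0,t+\mu\}$, (G1) follows from (G2) by induction on $s$.

Inequality (G4) is trivial for $t<0$. For $t\ge0$, put $q=\lfloor s/\ell\rfloor$ and $\Delta(t)=G(s,t)-G(s-\ell,t)$. The only multiple of $\ell$ among $s-\ell+1,\dots,s$ is $q\ell$. Summing \eqref{eq:defect} over these first arguments gives
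\[
\Delta(t)=\delta(q\ell,t)+\sum_{j=s-\ell+1}^{s}G(j,t-1).
\]
Hence $\Delta(0)=\mu$, and
\[
\Delta(t)-\Delta(t-1)=\sigma G(s-\ell,t-1)+Z(t),\qquad
Z(t)=\delta(q\ell,t)+\sum_{j=s-w}^{s-1}G(j,t-1).
\]
Thus (G4) holds at $t=0$, and it holds at $t\ge1$ if $Z(1),\dots,Z(t)\ge1$. Each of the $w$ indices $j$ in $Z(t)$ satisfies $N_0(j)\ge q$.

For $t=1$, we have $G(j,0)=\mu N_0(j)\ge\mu q$, so $Z(1)\ge e_q+qw\mu\ge1$. This proves (G4) at $t=1$ for all $s\ge\ell$. Iterating that inequality and using (G1) gives $G(j,1)\ge N_0(j)$. Therefore $Z(2)\ge qw-\epsilon_q\ge1$. For $t\ge3$, we have $\delta(q\ell,t)=0$, and $Z(t)\ge1$ by (G1) and $w\ge1$.
\end{proof}

We can now solve Problem \ref{prob}.

\begin{theorem}\label{thm:main}
Consider a general $\ell$-stage scheme with $\ell\ge1$, or a stiffly accurate one with $\ell\ge2$. Let $m,s\ge1$, and let $t$ and $K(m,s)$ be as in Definition \ref{def:K}. Among all schedules of Definition \ref{def:schedule} that use $s$ units, the minimal number of recomputations is
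\begin{equation}\label{eq:main}
R(m,s)=tm-\binom{s+t}{t-1}-K(m,s).
\end{equation}
Every such schedule recomputes some step at least $t$ times. There is a schedule that attains \eqref{eq:main} and recomputes no step more than $t$ times.
\end{theorem}

\begin{proof}
Let $F$ be the right-hand side of \eqref{eq:main}. Put $K=K(m,s)$ and $d=N_t(s)-m$, and let $y_1\le y_2\le\cdots$ be the elements of $\W_t(s)$.

\emph{Upper bound.} If $t=0$, then $F=0$ and the direct schedule applies. Otherwise, apply Proposition \ref{prop:upper} with $\A=\{y_1,\dots,y_K\}$, noting that $\beta(s+1,t-1)=\binom{s+t}{t-1}$.

\emph{Lower bound.} Take all $\epsilon_q=0$. We claim that a schedule for $m'$ steps with $c$ recomputations satisfies, for every integer $r$,
\begin{equation}\label{eq:dual}
(r+\mu)m'-c\le
\begin{cases}
G(j,r)&\text{if it uses $j$ units,}\\
H(j,r)&\text{if it is anchored with $j$ units.}
\end{cases}
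\end{equation}
We use induction on $m'$, proving the first bound before the second for each $m'$. For $m'=1$, both follow from (G1). For $m'\ge2$, apply Lemma \ref{lem:dec}, and let $c_1,c_2$ be the numbers of recomputations of $\Sigma_1,\Sigma_2$.

In case (a) we have $c\ge c_2$. The left-hand side of \eqref{eq:dual} is then at most
\[
r+\mu+G(j-\ell,r)+\sigma H(j-\ell,r-1),
\]
and (G4) applies. In case (b) and in part (ii) we have $c\ge k+c_1+c_2$, with $c_1=0$ if $k=0$. Hence
\[
(r+\mu)m'-c\le\bigl[(r-1+\mu)k-c_1\bigr]+\bigl[(r+\mu)(m'-k)-c_2\bigr].
\]
In case (b) this is at most $G(j,r-1)+G(j-1,r)$, and (G3) applies. In part (ii) it is at most $H(j,r-1)+G(j,r)=H(j,r)$. This proves \eqref{eq:dual}.

It follows that $R(m,s)\ge(t+\mu)m-G(s,t)$, and by \eqref{eq:G} this bound equals
\begin{equation}\label{eq:B}
B(\mu):=tm-\beta(s+1,t-1)-\mu d-\sum_{y\in\W_t(s)}\max\{0,1-\mu y\}.
\end{equation}
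If $K=|\W_t(s)|$, choose $\mu=0$, which gives $B(\mu)=F$. Otherwise choose $\mu=1/y_{K+1}\in(0,1]$. Then
\[
B(\mu)=F-\frac{d-(y_1+\dots+y_K)}{y_{K+1}}>F-1
\]
by the maximality of $K$. Since $R(m,s)$ is an integer, $R(m,s)\ge F$.

\emph{Repetitions.} Suppose that a schedule for $m'$ steps recomputes no step more than $r\ge0$ times. We claim that $m'\le N_r(j)$ if it uses $j$ units, and that $m'\le\sum_{i=0}^rN_i(j)$ if it is anchored with $j$ units. We use the same induction, and the case $m'=1$ is trivial.

In case (b) we must have $r\ge1$, and $m'\le N_{r-1}(j)+N_r(j-1)=N_r(j)$. In part (ii) we have $k\le\sum_{i=0}^{r-1}N_i(j)$ and $m'-k\le N_r(j)$. In case (a), equation \eqref{eq:N} gives
\[
m'\le1+\sum_{i=0}^rN_i(j-\ell)\le N_0(j)+\sum_{i=1}^rN_i(j-1)=N_r(j).
\]
This proves the claim. Since $m>N_{t-1}(s)$, some step is recomputed at least $t$ times.
\end{proof}

\begin{remark}
If $s<\ell$, then $N_t(s)=\binom{s+t}{t}$ and $K(m,s)=0$, so \eqref{eq:main} is the formula of Proposition \ref{prop:GW}. Unlike $p(m,s)$, the function $R(m,s)$ need not be convex in $m$. For a general scheme with $\ell=s=2$, its values at $m=1,2,3,4$ are $0,0,2,3$. The proof shows that $R(\cdot,s)$ is its own convex envelope rounded up to an integer.
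\end{remark}

\subsection{Comparison with \CAMS{} and \Revolve{}}

Let $P(m,s)$ be the cost of \CAMS{}, and let $\PIS(m,s)$ be its cost when the initial solution is checkpointed. After the two types of checkpoint are merged, the recurrences \cite[(8)--(12)]{ZC} read, for $m\ge2$ and $s\ge1$,
\begin{equation}\label{eq:cams}
\begin{aligned}
\PIS(m,s)&=\min_{0\le k<m}\bigl\{k+\PIS(k,s)+P(m-k,s-1)\bigr\},\\
P(m,s)&=
\begin{cases}
\min\{\PIS(m,s),\ P(m-1,s-\ell)\},&\sigma=0,\\
\min\{\PIS(m,s),\ \PIS(m-1,s-\ell+1)\},&\sigma=1.
\end{cases}
\end{aligned}
\end{equation}
The second option for $P$ is present only when the stages fit, that is, when $s\ge\ell$. The boundary values are implicit in \cite{ZC}. We take both functions to be $0$ for $m\le1$, and $\infty$ for $m\ge2$ and $s=0$. We have allowed every $k$ from $0$ to $m-1$, which can only lower $P$ relative to the ranges printed in \cite{ZC}.

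The loss in \eqref{eq:cams} comes from the term $\PIS(k,s)$. It keeps the initial solution in storage even during the last sweep that starts from it.

\begin{proposition}\label{prop:cams}
Under the assumptions of Theorem \ref{thm:main}, the solution $P$ of \eqref{eq:cams} has the following properties.
\begin{enumerate}
\item[(i)] With $t$ the repetition number,
\[
P(m,s)-R(m,s)\ge\Bigl\lfloor\sum_{q:\,qw\ge2}\frac{\beta(s-q\ell,t-2)}{qw}\Bigr\rfloor .
\]
If $K(m,s)=|\W_t(s)|$, the denominators $qw$ can be omitted.
\item[(ii)] Let $q_0=1$ if $w\ge2$, and $q_0=2$ if $w=1$. For fixed $\ell$ and fixed $s>q_0\ell$, we have $P(m,s)-R(m,s)=\Omega(m^{1-q_0\ell/s})$ as $m\to\infty$.
\item[(iii)] If $w\ge2$, then for fixed $\ell$ and fixed $s>\ell$,
\[
\frac{p(m,s)-P(m,s)}{p(m,s)-R(m,s)}=O(m^{-1/s})\qquad(m\to\infty).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For any $\mu\in[0,1]$, any $\epsilon_q$ satisfying \eqref{eq:eps}, and any integer $r$, we claim that
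\begin{equation}\label{eq:camsdual}
(r+\mu)m-\PIS(m,s)\le H(s-1,r)\quad(s\ge1),\qquad (r+\mu)m-P(m,s)\le G(s,r)\quad(s\ge0).
\end{equation}
We use induction on $m+s$. The finite boundary values are covered by (G1). For the $k$th option in the recurrence for $\PIS$, the left-hand side is at most $H(s-1,r-1)+G(s-1,r)=H(s-1,r)$. The two options for $P$ are then covered by (G2) and (G4), respectively. This proves \eqref{eq:camsdual}.

Take $\epsilon_q=\mu+e_q=\max\{\mu,1-(qw-1)\mu\}$ when $qw\ge2$, and $\epsilon_q=0$ otherwise. For $qw\ge2$ we have $1/(qw)\le\epsilon_q\le1$, so \eqref{eq:eps} holds. By \eqref{eq:G}, \eqref{eq:B} and \eqref{eq:camsdual},
\[
P(m,s)\ge B(\mu)+\sum_{q\ge1}\epsilon_q\,\beta(s-q\ell,t-2).
\]
Choose $\mu$ as in the proof of Theorem \ref{thm:main}, so that $B(\mu)>R(m,s)-1$. Since $P-R$ is an integer, the first statement of (i) follows. If $K(m,s)=|\W_t(s)|$, then $\mu=0$ and $\epsilon_q=1$ for $qw\ge2$, which gives the second.

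For fixed $s$ we have $N_t(s)\sim t^s/s!$, so $t=\Theta(m^{1/s})$. The term $q=q_0$ in (i) gives (ii).

For (iii), let $r=\Theta(m^{1/s})$ be the integer called $t$ in Proposition \ref{prop:GW}, and take $m$ large enough that $r\ge2$. Apply \eqref{eq:camsdual} with $\mu=0$ and all $\epsilon_q=1$. By \eqref{eq:pascal},
\[
p(m,s)-P(m,s)\le\sum_{q\ge1}\beta(s-1-q\ell,r-1)=O(m^{1-(\ell+1)/s}).
\]
The options in \eqref{eq:cams} include those of \Revolve{}, so $P\le p$; see also \cite[Proposition 4.6]{ZC}. Hence $p-R\ge P-R=\Omega(m^{1-\ell/s})$ by (ii).
\end{proof}

Part (iii) says that, for $w\ge2$ and fixed storage $s>\ell$, \CAMS{} obtains a vanishing fraction of the possible saving over \Revolve{}. In this regime the saving is itself of lower order than the total cost $\Theta(m^{1+1/s})$, as \eqref{eq:dual} with $\mu=0$ shows.

\section{Use of the scheme in a discrete adjoint solver}

The schedules of Section \ref{sec:upper} begin with an ordinary forward sweep and keep their checkpoints on a stack. They store only solutions and complete sets of stages. We now show how to generate them without searching over checkpoint positions.

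The $K(m,s)$ smallest elements of $\W_t(s)$ consist of all copies of $qw$ with $q<q^*$, together with some number $h^*$ of copies of $q^*w$. If all elements are taken, let $q^*=\lfloor s/\ell\rfloor+1$ and $h^*=0$. Every multiset $\A$ that occurs in the recursion of Proposition \ref{prop:upper} has the same form, with the same $q^*$ and its own number $h$ of copies of $q^*w$. For $\A\subseteq\W_r(j)$ of this form,
\[
\|\A\|=M(j,r)+hq^*w,\qquad\text{where }\ M(j,r)=\sum_{1\le q<q^*}qw\,\beta(j-q\ell,r-1).
\]
Algorithm \ref{alg} carries out the recursion with the choice \eqref{eq:d}. When a pop is followed by a push of the same solution, that solution can simply be read and left on the stack.

\begin{algorithm}[ht]
\caption{Optimal reversal for $t\ge1$. The initial call is \textsc{Reverse}$(s,t,N_t(s)-m,h^*)$.}\label{alg}
\begin{algorithmic}[1]
\Function{Reverse}{$j,r,d,h$}\Comment{reverses the next $N_r(j)-d$ steps}
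\If{$j=0$}
  \State execute one step and reverse it
\ElsIf{$r=1$}
  \State run the schedule of Lemma \ref{lem:one} with $j$ units and $K=\min\{q^*-1,\lfloor j/\ell\rfloor\}+h$
\Else
  \State $h_1\gets\min\{h,\ \beta(j-q^*\ell,r-2)\}$
  \State $d_1\gets\min\{L_{r-1}(j),\ d-M(j-1,r)-(h-h_1)q^*w\}$
  \State push the current solution and execute $N_{r-1}(j)-d_1$ steps
  \State \Call{Reverse}{$j-1,r,d-d_1,h-h_1$}
  \State pop the solution into the workspace
  \State \Call{Reverse}{$j,r-1,d_1,h_1$}
\EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:time}
Under the assumptions of Theorem \ref{thm:main}, a schedule attaining both minima can be generated in $O(m+s)$ arithmetic operations. In the output, a run of consecutive forward steps counts as one instruction, as does the transfer of one set of stages.
\end{proposition}

\begin{proof}
For $t=0$, output the direct schedule. For $t\ge1$, we have $m>\beta(s,t-1)\ge s(t-1)+1$. Hence there are $O(m+s)$ pairs $(j,r)$ with $0\le j\le s$ and $0\le r\le t$. Tabulate $\beta(j,r)$ and $N_r(j)$ by \eqref{eq:pascal} and \eqref{eq:N}, increasing $r$ until $N_r(s)\ge m$. One pass over $q$ then finds $q^*$ and $h^*$.

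Next tabulate $M$. We have $M(j,1)=wa(a+1)/2$ with $a=\min\{q^*-1,\lfloor j/\ell\rfloor\}$, and $M(j,r)=M(j,r-1)+M(j-1,r)$ for $r\ge2$. By \eqref{eq:N} and \eqref{eq:WL}, all table entries are at most $N_t(s)\le(s+1)m$.

Each branching call takes constant time and divides its steps into two nonempty ranges. There are therefore fewer than $2m$ calls. A call with $r=1$ and $m'$ steps takes $O(m')$ time if the segments are filled from left to right, since $K<m'$. The ranges of the nonbranching calls partition the $m$ steps.
\end{proof}

\section{Numerical examples}

Table \ref{tab} evaluates \eqref{eq:main} on the instances for which counts are stated in \cite[Section 4.3]{ZC}. The \CAMS{} entries are the counts reported there, either directly or as savings over \Revolve{}. We have not carried out timing experiments.

\begin{table}[ht]
\centering
\caption{Numbers of recomputations for two-stage schemes.}\label{tab}
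\begin{tabular}{lrrrrrrr}
\toprule
Scheme & $m$ & $s$ & $t$ & $K(m,s)$ & \Revolve{} & \CAMS{} \cite{ZC} & $R(m,s)$\\
\midrule
general          & 10  & 6  & 1 & 2   & 12  & 8   & 7\\
stiffly accurate & 10  & 6  & 1 & 3   & 12  & 6   & 6\\
general          & 300 & 30 & 2 & 225 & 568 & 358 & 343\\
stiffly accurate & 300 & 30 & 2 & 225 & 568 & 357 & 343\\
general          & 300 & 60 & 1 & 25  & 538 & 277 & 274\\
stiffly accurate & 300 & 60 & 1 & 30  & 538 & 269 & 269\\
\bottomrule
\end{tabular}
\end{table}

For instance, take $m=300$ and $s=30$. Since $N_1(30)=256$ and $N_2(30)=2856$, we have $t=2$. The multiset $\W_2(30)$ has $31-2q$ copies of $qw$ for $q=1,\dots,15$. It has $225$ elements, and their sum $1240w$ is at most $2856-300$ for both $w=1$ and $w=2$. Therefore $R(300,30)=600-32-225=343$. The differences $15$ and $14$ from the reported \CAMS{} counts equal the lower bounds in the second statement of Proposition \ref{prop:cams}(i).

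\section{Conclusion}

In the cost model of Zhang and Constantinescu, the checkpointing problem for multistage schemes has a binomial solution. The minimal cost has the same form as for \Revolve{}, with the threshold $\binom{s+t}{t}$ replaced by $N_t(s)$ and with the count $K(m,s)$ subtracted. General schemes and stiffly accurate schemes with $\ell\ge2$ differ only through the weight $w$ in that count. The optimal schedule can be generated in linear time, and it needs no storage operations beyond those of a stack.

The results assume a known number of steps of equal cost and free access to checkpoints. They do not cover the recomputation of part of a step, or the sharing of an explicit first stage with the preceding solution. Exact solutions for these variants, and for nonzero access costs, are left for future work.

\end{document}
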